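# Optimal Code Length and Bit Depth for Recovering Cosine Similarity from Collisions and Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Two simple strategies are used to recover the cosine similarity $\rho$ from quantized data: counting collisions, and computing with the codes as if they were real numbers. We determine for both, up to absolute constants and over all data-independent encoders, how many symbols of $b$ bits are needed. To estimate $1-\rho$ on the range $1-\rho\ge e^{-N}$ with the relative accuracy of $m$ full-precision random projections, the optimal code lengths are, for $m$ not too small,

$$
\Theta\Big(m\Big(N+\frac{N^2}{2^b+\ln^2N}\Big)\Big)\qquad\text{and}\qquad\Theta\Big(m\Big(1+\frac{N^2}{(b+\ln N)^2}\Big)\Big),
$$

respectively. In particular, optimal binary embeddings have length $\Theta(mN^2/\ln^2N)$. This improves on the dependence $N^{2.30}$ obtained by Leroux and Rademacher, and shows that the exponent they asked about is exactly 2. It also follows that collision counting is suboptimal in total storage at every bit depth. The main tool is a new inequality showing that distances between discrete codes carry Poisson-type noise, whatever the dependence between their coordinates.

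## 1 Introduction

Random projections (RPs) preserve Euclidean distances up to a small relative error, as expressed by the Johnson-Lindenstrauss (JL) Lemma [12]. In similarity search the projections are usually quantized [6, 7, 15, 16]. Two points are then compared by a single cheap operation on their codes, typically a Hamming distance or an inner product. For additive error, the required number of bits is well understood [2, 20]. Ranking near neighbors calls for relative error, and the cost then depends on the number $N$ of distance scales. With an unrestricted decoder, the cost of encoding points one at a time is linear in $N$: see [13] for the upper bound and [11, 19] for lower bounds. Compressing a data set jointly is cheaper still [10].

Much less is known for simple decoders. Li and Slawski [17] compare *collision-based* estimation [15] with *code-based* estimation for scalar quantized RPs. They find that neither dominates, that both fall behind full precision as $\rho\to1$, and they ask for the optimal trade-off between the number of projections and the bit depth. Their analysis concerns a fixed type of encoder, so it leaves open which losses are due to the decoding strategy itself. The encoder does matter. Leroux and Rademacher [14] construct binary codes whose Hamming distances determine all squared distances among $n$ points within a factor $1\pm\varepsilon$. Their length is $O(\varepsilon^{-2}N^{\kappa}\ln n)$ with $\kappa=2\log_2(\pi/\sqrt2)\approx2.30$, provided $\varepsilon<1-|\rho|$ for all pairs. They point to the lower bound of [19], which has exponent 1, and ask whether $\kappa$ can be reduced. The present paper optimizes over all encoders and gives matching upper and lower bounds for both strategies at every bit depth.

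**Notation.** The Euclidean norm is written $|\cdot|$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Throughout, $N\ge10$ and $b\ge1$ are integers, $q=2^b$, and $m\ge1$.

**Supplement.** Proofs are given in the supplement that follows the references.

**Basic setup.** Let $x,x'\in\mathbb R^d$ be unit vectors, $\rho=\langle x,x'\rangle$, and $\Delta=1-\rho=|x-x'|^2/2$. An *encoder* of length $k$ and bit depth $b$ is a random measurable map $\varphi$ from the unit sphere to $\mathcal M^k$, where the alphabet $\mathcal M$ has $q$ elements. Its distribution is arbitrary. It need not involve projections, and its coordinates may be dependent. A *scheme* consists of an encoder, a distance $Z$ between $\varphi(x)$ and $\varphi(x')$, and a fixed non-decreasing function $g$. It estimates $\Delta$ by $\ln\widehat\Delta=g(Z)$. Since $g$ is monotone, neighbors can be ranked by $Z$ alone.

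## 2 Relative accuracy based on full-precision RPs

We first fix the benchmark. For $k$ Gaussian RPs $z,z'$ of $x,x'$, the estimator $\widehat\Delta=|z-z'|^2/(2k)$ satisfies $\widehat\Delta/\Delta\sim\chi^2_k/k$. Hence, with $m\asymp k$,

$$
\mathbf P\big(|\ln\widehat\Delta-\ln\Delta|>\varepsilon\big)\le2\exp(-m\varepsilon^2)\qquad\text{for all }\varepsilon\in(0,1].\tag{1}
$$

We call a scheme **$(m,N)$-accurate** if (1) holds for every pair with $\Delta\ge e^{-N}$. The choice $m=3\varepsilon^{-2}\ln n$ gives the usual JL guarantee for $n$ points.

At full precision, the range is free of charge. For a fixed scalar quantizer it is expensive. The collision-based estimator has variance of order $\Delta^{3/2}/k$ as $\Delta\to0$ [17], so a relative variance of $1/m$ at $\Delta=e^{-N}$ takes $k$ of order $me^{N/2}$.

## 3 Relative accuracy based on quantized data

This section states the main results. We treat the two strategies in turn, compare them, and then present the inequality behind the lower bounds.

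### 3.1 Collision-based approaches

A scheme is *collision-based* if $Z$ is the Hamming distance $\#\{l:\varphi_l(x)\neq\varphi_l(x')\}$. Let $k_{\rm col}$ be the least length of an $(m,N)$-accurate scheme of this kind with bit depth $b$.

**Theorem 1.** *If $d\ge m\ge C\ln^3N$, then*

$$
k_{\rm col}\asymp m\Big(N+\frac{N^2}{2^b+\ln^2N}\Big).
$$

*The upper bound holds for all $d$ and $m$.*

**Binary codes.** For $b=1$ the optimal length is of order $mN^2/\ln^2N$. The encoder quantizes RPs with $N+1$ different bin widths, using slowly increasing numbers of RPs for the wider bins. Each quantized value then flips one randomly assigned bit of the code.

This is better than any scheme with i.i.d. bits whose mismatch probability $p$ is a function of $\Delta$, as in locality-sensitive hashing. For such a scheme $Z$ is binomial. By (1), values of $\ln\Delta$ at least $5/\sqrt m$ apart give laws at total variation distance at least $0.9$. The corresponding values of $\arcsin\sqrt p$ must then differ by at least $c/\sqrt k$, which forces $k\ge cmN^2$.

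### 3.2 Code-based approaches

A scheme is *code-based* if $\mathcal M\subset\mathbb R$ and $Z=|\varphi(x)-\varphi(x')|^2$. Like the normalized estimator of [17], this statistic takes one inner product once the norms of the codes are stored. We require the diameter of $\mathcal M$ to be at most $4^b$ times its smallest gap. The number 4 could be any larger constant. The condition admits non-uniform levels and excludes floating-point alphabets with an enormous dynamic range. Let $k_{\rm code}$ be the least length of an $(m,N)$-accurate scheme of this kind.

**Theorem 2.** *If $d\ge m\ge C(b+\ln N)^3$, then*

$$
k_{\rm code}\asymp m\Big(1+\frac{N^2}{(b+\ln N)^2}\Big).
$$

*The upper bound holds for all $d$ and $m$, with $\mathcal M=\{0,\ldots,2^b-1\}$.*

### 3.3 Code-based estimation vs. collision-based estimation

As $N$ grows, the theorems give three regimes.

| Bit depth | Shorter code |
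|---|---|
| $2^b=O(\ln^2N)$ | both have length $\asymp mN^2/\ln^2N$, as for $b=1$ |
| $2^b\gg\ln^2N$ and $b\ll\sqrt N$ | collision-based, by an unbounded factor |
| $b\gg\sqrt N$ | code-based, by an unbounded factor |

The observation of [17] that neither strategy dominates thus persists for optimal encoders. If the bit depth is free and only the storage $kb$ counts, there is a clear winner.

**Corollary 1.** *Let $d\ge m\ge C\ln^3N$. Then $\min_b b\,k_{\rm col}\asymp mN\ln N$, and this order is attained at $b=\lceil\log_2N\rceil$. Code-based schemes with $b=N$ use $O(mN)$ bits.*

Indeed, if $2^b\ge\sqrt N$, the first term of Theorem 1 gives $b\,k_{\rm col}\ge cmN\ln N$. Otherwise the second term gives $k_{\rm col}\ge cmN^{3/2}$. The upper bounds follow by substitution.

### 3.4 Noise caused by discreteness

The lower bounds combine two sources of noise. The first comes from the limited dimension and is found by the trace argument of Welch [23]. For binary codes, it gives $Z$ a relative standard deviation of at least order $k^{-1/2}$. That argument becomes void for large alphabets, and it does not control how small $Z$ can be at the finest scale.

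The second source is discreteness. For independent symbols, this is the familiar fluctuation of a count. One might hope to cancel it by making the symbols negatively dependent. The next result rules that out.

Let $(Y_t)$ be the stationary Ornstein-Uhlenbeck process in $\mathbb R^d$, so that $Y_0,Y_t$ are standard Gaussian vectors with correlation $e^{-t}$. Let $\phi:\mathbb R^d\to\mathcal M^D$ be a random measurable map independent of $(Y_t)$, where $\mathcal M\subset\mathbb R$ is finite. Put

$$
Z_t=|\phi(Y_0)-\phi(Y_t)|^2,\quad h(t)=\mathbf EZ_t,\quad v(t)=\operatorname{Var}Z_t,\quad S(t)=t\,h'(t).\tag{2}
$$

The *signal* $S$ is the change in the mean distance per unit of $\ln t$.

**Theorem 3.** *Suppose that distinct elements of $\mathcal M$ differ by at least 1 and that $h\not\equiv0$. Then, for every $T>0$,*

$$
\sup_{T\le t\le3T}v(t)\ \ge\ c\,\frac{S(3T/4)^2}{S(T/4)}.
$$

The constant does not depend on $d$, $D$ or $\mathcal M$. Wherever $S$ varies moderately, the variance is therefore at least a constant times the signal, as for a Poisson count. We deduce that an $(m,N)$-accurate scheme must spend at least $cm$ units of distance on each scale.

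## 4 Binary codes learned from the data

Guarantee (1) concerns data-independent encoders and all $\varepsilon$ at once. The exponent 2 remains necessary if only one $\varepsilon$ matters and both the code and the decoder are fitted to the data.

**Proposition 1.** *Let $\varepsilon\in(0,1]$, $M=\lfloor N/(3\varepsilon)\rfloor\ge C$ and $n\ge M^4$. There is a set of at most $n$ unit vectors, with $\Delta\ge e^{-N}$ for all distinct pairs, that has the following property. If a map from this set to $\{0,1\}^k$ and a non-decreasing $g$ satisfy $|g(Z)-\ln\Delta|\le\varepsilon$ for all distinct pairs, where $Z$ is the Hamming distance, then*

$$
k\ge c\,\frac{M^2\ln n}{\ln^3M}.
$$

Theorem 1 gives $k=O(\varepsilon^{-2}N^2\ln n/\ln^2N)$ for all such data sets, with no restriction linking $\varepsilon$ to $N$. For fixed $\varepsilon$, learning the code can thus save at most a factor $O(\ln N)$ over this bound in the worst case.

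## 5 Conclusion

We have found the optimal trade-off between length and bit depth for both simple strategies. A good encoder turns the exponential dependence on $N$ of a fixed quantizer into a polynomial one. The remaining excess over unrestricted decoding is due to the strategy. For Hamming distances it is a factor of order $N/\ln^2N$ with binary symbols, and $\ln N$ with the best alphabet.

Several questions remain. We have not determined leading constants, and the lower bounds of Theorems 1 and 2 exclude small $m$. For a single prescribed error and failure probability, Proposition 1 leaves a logarithmic gap. Our lower bounds also do not cover non-monotone decoders or the normalized inner product of [17].

---

# Supplement: Analysis

## A Preparations

We work in the setting of (2) and use standard properties of the Ornstein-Uhlenbeck semigroup $P_t$ [4]. The process solves $dY=-Y\,dt+\sqrt2\,dW$ and is reversible for the standard Gaussian measure $\gamma$. Its generator $\mathcal L$ multiplies Hermite components of degree $j$ by $-j$.

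For vector-valued functions that may depend on $\phi$, write $(F,F')=\mathbf E\int\langle F,F'\rangle\,d\gamma$ and $\|F\|^2=(F,F)$. Expectations of functions on $\mathbb R^d$ likewise average over both $\gamma$ and $\phi$. If $w_j$ is the squared norm of the degree-$j$ component of $\phi$, then

$$
h(t)=2\sum_{j\ge1}w_j(1-e^{-jt}).\tag{A.1}
$$

Thus $h'$ is decreasing and log-convex, and $S\le h$.

Put $f_s=P_s\phi$. For $s>0$, this function is smooth with bounded gradient. Define the positive semidefinite $D\times D$ matrix functions

$$
\Sigma_s=P_s(\phi\phi^\top)-f_sf_s^\top,\qquad \Gamma_s=\big(\langle\nabla f_{s,i},\nabla f_{s,j}\rangle\big)_{i,j}.
$$

Differentiating $a\mapsto P_{s-a}(f_af_a^\top)$ gives the first identity below, and (A.1) gives the second:

$$
\Sigma_s=2\int_0^sP_{s-a}\Gamma_a\,da,\qquad \mathbf E\operatorname{tr}\Sigma_{t/2}=h(t)/2.\tag{A.2}
$$

**Lemma 1.** *For all $t>0$,*

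$$
v(t)\ge4\,\mathbf E\operatorname{tr}(\Sigma_{t/2}^2)\ge4\sum_i\mathbf E\big[(\Sigma_{t/2})_{ii}^2\big],\tag{A.3}
$$

$$
v(t)\ge16\iint_{a,a'>0,\ a+a'<t}\mathbf E\operatorname{tr}\big(\Gamma_{a'}\,P_{t-a-a'}\Gamma_a\big)\,da\,da'.\tag{A.4}
$$

*The integrand in (A.4) is non-negative.*

*Proof.* Given $\phi$ and $Y_{t/2}$, the vectors $\phi(Y_0)$ and $\phi(Y_t)$ are i.i.d. with covariance $\Sigma_{t/2}(Y_{t/2})$. Let $U,U'$ be their centered versions, so that $Z_t=|U|^2+|U'|^2-2\langle U,U'\rangle$. The last term is conditionally uncorrelated with the first two and has conditional variance $4\operatorname{tr}(\Sigma_{t/2}^2)$. This proves (A.3).

For (A.4), consider the martingale

$$
\mathbf E[Z_t\mid\phi,(Y_r)_{r\le s}]=|\phi(Y_0)|^2+P_{t-s}|\phi|^2(Y_s)-2\langle\phi(Y_0),f_{t-s}(Y_s)\rangle,\qquad s<t.
$$

By Itô's formula, its differential is $\sqrt2\,\langle\xi_s,dW_s\rangle$, where

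$$
\xi_s=\nabla P_{t-s}|\phi|^2(Y_s)-2\sum_i\phi_i(Y_0)\nabla f_{t-s,i}(Y_s).
$$

Hence $v(t)\ge2\int_0^t\mathbf E|\xi_s|^2ds$. Given $\phi$ and $Y_s$, the only random quantity in $\xi_s$ is $\phi(Y_0)$, which has covariance $\Sigma_s(Y_s)$ by reversibility. Therefore $\mathbf E|\xi_s|^2\ge4\,\mathbf E\operatorname{tr}(\Sigma_s\Gamma_{t-s})$. Now insert (A.2) and put $a'=t-s$. The integrand is non-negative because both matrices are positive semidefinite. $\square$

## B Proof of Theorem 3

Averaging (A.4) over $t$ produces a sum of squares, from which all terms involving two different coordinates can be dropped. Each remaining term is then bounded using the gaps of $\mathcal M$.

Write

$$
V=\sup_{[T,3T]}v,\qquad S=S(T),\qquad \Lambda=1+\frac{T|h''(T)|}{h'(T)},\qquad \eta=\frac1{4\Lambda}.
$$

We first show that

$$
V\ge S/(260\Lambda)^2.\tag{B.1}
$$

We may assume $V\le S$. Let $\bar f$ and $\bar\Gamma$ be the averages of $f_a$ and $\Gamma_a$ over $a\in I=[T/2,(1+\eta)T/2]$. Put

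$$
A=T\|\nabla\bar f\|^2,\qquad B=T\|\mathcal Lf_{T/2}\|,\qquad\beta=\|\operatorname{dist}(\bar f,\mathcal M)\|.
$$

Here and below, scalar functions act coordinatewise.

**Step 1: sizes of $A$, $B$ and $\beta$.** The Hermite expansion gives $\frac T2h'((1+\eta)T)\le A\le\frac T2h'(T)$ and $B^2=T^2|h''(T)|/2$. By log-convexity, $h'((1+\eta)T)\ge e^{-\eta\Lambda}h'(T)$. Consequently,

$$
3S/8\le A\le S/2,\qquad B^2\le\Lambda S/2.\tag{B.2}
$$

Since $\|\mathcal Lf_a\|$ decreases in $a$, we also have $T\|\mathcal L\bar f\|\le B$ and $\|\bar f-f_{T/2}\|\le\eta B$.

Suppose an $\mathcal M$-valued random variable $X$ has mean $y$, lying between consecutive elements $\mu<\mu'$ of $\mathcal M$. Since $(X-\mu)(X-\mu')\ge0$, its variance is at least $(y-\mu)(\mu'-y)\ge\operatorname{dist}(y,\mathcal M)/2$. Applying this to the diagonal of $\Sigma_{T/2}$ and using (A.3), we get $\|\operatorname{dist}(f_{T/2},\mathcal M)\|^2\le V$. Hence

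$$
\beta\le\sqrt V+\eta B,\qquad \beta^2+A\le2S,\qquad \beta B\le\Lambda\sqrt{VS}+S/8.\tag{B.3}
$$

**Step 2: removing the dependence between coordinates.** Integrate (A.4) over $t\in[T,3T]$ and substitute $\tau=t-a-a'$. Because the integrand is non-negative, we may restrict to $a,a'\in I$ and $\tau\in[0,T]$. This yields

$$
2TV\ge4\eta^2T^2\int_0^T\sum_{i,j}(\bar\Gamma_{ij},P_\tau\bar\Gamma_{ij})\,d\tau.
$$

Each summand equals $\|P_{\tau/2}\bar\Gamma_{ij}\|^2\ge0$, so we may keep only those with $i=j$. With $F=(\bar\Gamma_{ii})_i$, we obtain

$$
\int_0^T(F,P_\tau F)\,d\tau\le\frac V{2\eta^2T}.
$$

We have $\int_0^Te^{-j\tau}d\tau\ge T/(1+jT)$ for all $j\ge0$. The Cauchy-Schwarz inequality in the Hermite basis therefore gives, for every bounded Lipschitz vector function $\Xi$,

$$
T^2(F,\Xi)^2\le\frac V{2\eta^2}\big(\|\Xi\|^2+T\|\nabla\Xi\|^2\big).\tag{B.4}
$$

**Step 3: using discreteness.** Define

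$$
\vartheta(y)=y\,(1-4y^2)_+^2,\qquad\Theta(y)=\sum_{\mu\in\mathcal M}\vartheta(y-\mu),\qquad\psi=1-\Theta'.
$$

The supports of the summands have disjoint interiors. On $[-\frac12,\frac12]$ we have $\vartheta'(y)=(1-4y^2)(1-20y^2)\le1$ and $|\vartheta''|\le16$. It follows that $|\Theta|\le\operatorname{dist}(\cdot,\mathcal M)$, and that $\psi$ is non-negative, 16-Lipschitz and zero on $\mathcal M$.

Using $1=\psi+\Theta'$ and integrating by parts,

$$
A=T\sum_i\mathbf E\big[\psi(\bar f_i)|\nabla\bar f_i|^2\big]-T\big(\Theta(\bar f),\mathcal L\bar f\big).
$$

The last term is at most $\beta B$ in absolute value. By Jensen's inequality, $|\nabla\bar f_i|^2\le F_i$, so the first term is at most $T(F,\psi(\bar f))$. By (B.4) with $\Xi=\psi(\bar f)$ and by (B.3), this is at most

$$
\frac{16}{\eta}\sqrt{V(\beta^2+A)/2}\le64\Lambda\sqrt{VS}.
$$

Together with (B.2) and (B.3), we get $3S/8\le65\Lambda\sqrt{VS}+S/8$. This is (B.1).

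**Step 4: eliminating $\Lambda$.** Log-convexity gives $h'(3T/4)^2\le h'(T/2)h'(T)$. It also gives $|h''|/h'\ge(\Lambda-1)/T$ on $(0,T]$, and hence $h'(T/2)\le e^{-(\Lambda-1)/4}h'(T/4)$. Thus

$$
\frac{S(3T/4)^2}{S(T/4)}\le\frac94\,S\,e^{-(\Lambda-1)/4}\le\frac{CS}{\Lambda^2}\le CV.\qquad\square
$$

## C Proof of the lower bounds in Theorems 1 and 2

Fix an $(m,N)$-accurate scheme. We may assume $k\le mN^2$, since otherwise both bounds hold. We pass to the setting of (2) as follows.

- In the code-based case, rescale $\mathcal M$ to have smallest gap 1. Put $\phi(y)=\varphi(y/|y|)$ and $Z_*=100k\cdot16^b$.
- In the collision-based case, form $\phi(y)$ by replacing each symbol of $\varphi(y/|y|)$ with its indicator vector in $\{0,1\}^q$. Then $Z_t$ is twice the Hamming distance. Put $Z_*=100k$.

In both cases $0\le Z_t\le Z_*$, and we absorb the rescaling of $Z$ into $g$. The hypotheses on $m$, together with $k\le mN^2$, ensure that $m\ge C\ln^3Z_*$ with $C$ as large as we wish. Write $H(u)=h(e^u)$ and $\sigma(u)=v(e^u)^{1/2}$, so that $H'(u)=S(e^u)$.

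**Lemma 2.** *We have $v(t)\ge\nu(h(t))$, where $\nu(y)=y^2/k$ in the code-based case and $\nu(y)=\min\{y^2/(32k),\,y/(8q)\}$ in the collision-based case.*

*Proof.* The first case follows from (A.2), (A.3) and the Cauchy-Schwarz inequality, since $D=k$.

In the second case, let $(p_{l,a})_a$ be the law of the $l$-th symbol at $Y_0$ given $\phi$ and $Y_{t/2}$. Put $y_l=1-\sum_ap_{l,a}^2$. Then $1-y_l\ge1/q$, and $\sum_l\mathbf Ey_l=h(t)/2$ by (A.2). Moreover, $1-p_{l,a}\ge1-\sqrt{1-y_l}\ge y_l/2$. By (A.3),

$$
v(t)\ge4\sum_{l,a}\mathbf E\big[p_{l,a}^2(1-p_{l,a})^2\big]\ge\sum_l\mathbf E\big[y_l^2(1-y_l)\big].
$$

The quantity $y^2(1-y)$ is at least $y^2/2$ for $y\le1/2$, and at least $y/(2q)$ for $1/2<y\le1-1/q$. One of these two ranges contributes at least $h(t)/4$ to $\sum_l\mathbf Ey_l$. The claim follows, using Cauchy-Schwarz for the first range. $\square$

**Lemma 3.** *There is a non-decreasing $\tilde g$ such that, for all $u\in[-N+2,-2]$ and $\varepsilon\in(0,1]$,*

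$$
\mathbf P\big(|\tilde g(Z_{e^u})-u|>\varepsilon\big)\le Ce^{-cm\varepsilon^2}.\tag{C.1}
$$

*Proof.* Let $t=e^u$ and $w(u)=\ln(1-e^{-t})$. The pair $(Y_0,Y_t)$ is distributed as $(Gx_0,Gx_0')$, where $G$ is a standard Gaussian $d\times2$ matrix and $x_0,x_0'$ are planar unit vectors with inner product $e^{-t}$.

Let $\varkappa\ge1$ be the ratio of the singular values of $G$. The map $x\mapsto Gx/|Gx|$ has angular derivative in $[1/\varkappa,\varkappa]$. Since $\Delta=2\sin^2(\text{angle}/2)$, the cosine distance $\Delta_t$ of $Y_0$ and $Y_t$ satisfies $|\ln\Delta_t-w(u)|\le2\ln\varkappa$.

Both singular values lie within $\sqrt2+y$ of $\sqrt d$ with probability at least $1-2e^{-y^2/2}$ [8]. As $d\ge m$, we have $2\ln\varkappa\le\varepsilon/4$ except with probability $Ce^{-cm\varepsilon^2}$. In that event $\Delta_t\ge e^{-N}$, so (1) applies conditionally on $Y_0,Y_t$. Hence $|g(Z_t)-w(u)|\le\varepsilon/2$ except with probability $Ce^{-cm\varepsilon^2}$. Since $w'\in[1/2,1]$ on $(-\infty,0]$, we can take $\tilde g=w^{-1}(\min\{g,w(0)\})$. $\square$

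The next lemma converts accuracy into a variance bound. It uses no regularity of the decoder beyond monotonicity.

**Lemma 4.** *We have $h\not\equiv0$, and $v(t)\le\frac Cm\,S(3t/4)^2$ whenever $\ln t\in[-N+3,-3]$.*

*Proof.* The first claim is immediate from (C.1). Choose $\alpha=C/\sqrt m$ and $r=C\sqrt{(\ln Z_*)/m}\ge\alpha$ so that the bound in (C.1) is at most $1/10$ for $\varepsilon=\alpha$ and at most $Z_*^{-4}$ for $\varepsilon=r$. Let $J=\lceil\log_3(2Z_*^2)\rceil$. Since $m\ge C\ln^3Z_*$, we have $3r(J+1)\le\ln(4/3)$. Put $u_0=\ln t$ and

$$
\bar S=\sup\{H'(u):|u-u_0|\le\ln(4/3)\}\le2S(3t/4).
$$

Let $|u-u_0|\le3rJ$, and let $z$ satisfy $|\tilde g(z)-u|\le r$. Put $u_\pm=\tilde g(z)\pm2\alpha$. By (C.1) and monotonicity, $Z_{e^{u_+}}>z$ and $Z_{e^{u_-}}<z$, each with probability at least $9/10$. Cantelli's inequality then gives

$$
H(u_-)-\sigma(u_-)/3\le z\le H(u_+)+\sigma(u_+)/3.
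$$

It follows that

$$
|z-H(u)|\le\bar S\,\big(|\tilde g(z)-u|+2\alpha\big)+\tfrac13\sup_{|u'-u|\le3r}\sigma(u').
$$

Apply this with $z=Z_{e^u}$ on the event $|\tilde g(Z_{e^u})-u|\le r$, and use $|Z_{e^u}-H(u)|\le Z_*$ on its complement. Taking $L^2$ norms and using (C.1),

$$
\sigma(u)\le\frac{C\bar S}{\sqrt m}+\frac1{Z_*}+\frac13\sup_{|u'-u|\le3r}\sigma(u').
$$

Iterating $J$ times and using $\sigma\le Z_*$ yields

$$
\sigma(u)\le C\bar S/\sqrt m+2/Z_*\qquad\text{for }|u-u_0|\le3r.\tag{C.2}
$$

It remains to absorb the last term.

In the code-based case, (C.1) at $u=-N+2$ shows that $\tilde g(0)\le-N+2+\alpha$. Hence $Z_t$ is non-zero, and so at least 1, with probability at least $9/10$. Lemma 2 gives $\sigma(u_0)\ge0.9/\sqrt k\ge4/Z_*$. The last term of (C.2) is thus at most $\sigma(u_0)/2$.

In the collision-based case, put $u_\pm=u_0\pm2\alpha$. By (C.1) and Chebyshev's inequality, there are integers $z_\pm$ with $|\tilde g(z_\pm)-u_\pm|\le\alpha$ and $|z_\pm-H(u_\pm)|\le2\sigma(u_\pm)$. Monotonicity gives $z_+>z_-$. By (C.2),

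$$
1\le z_+-z_-\le C\bar S/\sqrt m+8/Z_*.
$$

Thus $\bar S/\sqrt m\ge c$, and the first term of (C.2) absorbs the second. $\square$

**Two bounds on the signal.** Let $\ln T\in[-N+3,-5]$. Since $h'$ decreases, Lemma 4 gives $v(t)\le\frac CmS(3T/4)^2$ for all $t\in[T,3T]$. Comparison with Theorem 3 shows that, for an absolute constant $c_0>0$,

$$
S(T/4)\ge c_0m.\tag{C.3}
$$

In particular $H(-N+3)\ge c_0m$, because $h$ is increasing and $h\ge S$.

Next, apply Lemmas 2 and 4 at $t=\frac43e^u$. They give

$$
H'(u)\ge c\sqrt{m\,\nu(H(u))}\qquad\text{for }u\in[-N+3,-4].\tag{C.4}
$$

Integrating,

$$
cN\sqrt m\le\int_{c_0m}^{H(-4)}\frac{dy}{\sqrt{\nu(y)}}.\tag{C.5}
$$

**Collision-based schemes.** Here $H\le2k$. Integrating (C.3) over $\ln T$ gives $2k\ge c_0m(N-8)$. Moreover, (C.5) and $k\le mN^2$ give

$$
N\sqrt m\le C\sqrt k\,\Big(\ln\frac{2k}{c_0m}+\sqrt q\Big)\le C\sqrt k\,(\ln N+\sqrt q).
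$$

Hence $k\ge cmN$ and $k\ge cmN^2/(q+\ln^2N)$.

**Code-based schemes.** Here $H\le16^bk$, so (C.5) gives $N\sqrt m\le C\sqrt k\,(b+\ln N)$. In addition, (C.4) and $H'\le H$ give $k\ge cm$. $\square$

## D Proof of the upper bounds in Theorems 1 and 2

Now let $u=\ln\Delta\in[-N,\ln2]$. Each construction provides a continuous increasing function $\mu$ on $[-N-1,2]$. The decoder is its inverse, extended by constants. If $\mu'\ge s$ on $[u-1,u+1]$, then for $\varepsilon\le1$,

$$
|Z-\mu(u)|\le\varepsilon s\quad\Longrightarrow\quad|g(Z)-u|\le\varepsilon.\tag{D.1}
$$

**Quantized RPs at all scales.** For $j=0,\ldots,N$, a *feature of level $j$* is the dithered quantized projection of [7],

$$
x\mapsto\Big\lfloor\frac{\langle a,x\rangle}{\sqrt{2e^{j-N}}}+\xi\Big\rfloor,
$$

with $a$ standard Gaussian and $\xi$ uniform on $[0,1]$. It differs at $x$ and $x'$ with probability $p(u+N-j)$, where $p(y)=\mathbf E\min\{1,e^{y/2}|\zeta|\}$ for a standard normal $\zeta$. The function $p$ is increasing, and

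$$
p(y)\le e^{y/2},\qquad1-p(y)\le e^{-y/2},\qquad p'(y)\ge c\ \text{ for }|y|\le2.
$$

Take $n_j=\lceil n_0e^{\theta j}\rceil$ features of level $j$, all independent, where $n_0$ is a positive integer and $0\le\theta\le1/4$. Let $F$ be the number of features that differ at $x$ and $x'$. Its mean is $\mu_F(u)=\sum_jn_j\,p(u+N-j)$. Put $n_*=n_{\lfloor u+N\rfloor}$. The bounds on $p$ and summation of geometric series give

$$
\mu_F'\ge cn_*\ \text{ on }[u-1,u+1],\qquad\operatorname{Var}F\le Cn_*,\qquad\mu_F(u)\le Cn_*/\theta\ \text{ if }\theta>0.\tag{D.2}
$$

**Construction 1: length $O(m(N+N^2/q))$, collision-based.** Take $\theta=0$. Map the value of each feature to one symbol through its own uniformly random function $\mathbb Z\to\mathcal M$. Then $k=n_0(N+1)$.

The Hamming distance is a sum of independent Bernoulli variables. It has mean $\mu=(1-1/q)\mu_F$ and variance at most $\operatorname{Var}F+k/q\le Cn_0(1+N/q)$. By (D.1), (D.2) and Bernstein's inequality, the error exceeds $\varepsilon$ with probability at most $2\exp(-cn_0\varepsilon^2/(1+N/q))$. So $n_0=\lceil Cm(1+N/q)\rceil$ suffices.

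**Construction 2: length $O(mN^2/\ln^2N)$, binary.** We combine geometric weighting of scales, as in snowflake embeddings [3], with the parity hashing of [18]. Take

$$
\theta=\frac{\ln N}{2N},\qquad n_0=\lceil Cm\rceil,\qquad k=\lceil24n_0/\theta^2\rceil.
$$

The number of features is at most $3n_0\sqrt N/\theta\le3n_0/\theta^2\le k/8$. Assign to each pair (feature, value) an independent uniform position in $\{1,\ldots,k\}$. To encode $x$, start from the zero vector and, for every feature, flip the bit assigned to its value at $x$.

Features that agree at $x$ and $x'$ cancel. Given $F$, the Hamming distance is therefore distributed as $X_{2F}$, where $X_i$ is the weight of the zero vector after $i$ independent uniform flips. The weight goes down by one with probability $X_{i-1}/k\le2F/k$, and otherwise goes up by one. Hence $\mathbf E[X_i\mid X_{i-1}]=1+(1-2/k)X_{i-1}$, and

$$
\mathbf E[Z\mid F]=\Psi(F):=\tfrac k2\big(1-(1-2/k)^{2F}\big),\qquad1\le\Psi'\le3\ \text{ on }[0,k/8].
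$$

The Doob martingale of $X_{2F}$ has increments $(1-2/k)^{2F-i}(X_i-\mathbf E[X_i\mid X_{i-1}])$. They are bounded by 2, and their conditional variances sum to at most $16F^2/k$. Freedman's inequality [9] gives

$$
\mathbf P\big(|Z-\Psi(F)|>y\mid F\big)\le2\exp\Big(-\frac{y^2}{32F^2/k+4y/3}\Big).\tag{D.3}
$$

Take $y=c\varepsilon n_*$ with $c$ small. By (D.2) and Bernstein's inequality, $|F-\mu_F(u)|\le y$ except with probability $2e^{-cn_0\varepsilon^2}$. In that event $F\le Cn_*/\theta$, so the exponent in (D.3) has magnitude at least $c\min\{k\theta^2\varepsilon^2,n_*\varepsilon\}\ge cn_0\varepsilon^2$.

Put $\mu=\Psi\circ\mu_F$. We have shown that $|Z-\mu(u)|\le4y$ except with probability $4e^{-cn_0\varepsilon^2}$, while $\mu'\ge cn_*$ on $[u-1,u+1]$. By (D.1) and the choice of $n_0$, the failure probability is at most $\min\{1,4e^{-2m\varepsilon^2}\}\le2e^{-m\varepsilon^2}$.

This scheme uses only the letters 0 and 1. It is thus both collision-based and code-based, at every bit depth.

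**Construction 3: length $O(m(1+N^2/b^2))$, code-based, $b\ge2$.** We use quantized periodic features in the manner of [5, 21]. Let $\theta=\min\{1,b/N\}$. Since $|x-x'|^{2\theta}$ is a squared Hilbert distance [22], there is a centered Gaussian field $G$ with $\mathbf E(G(x)-G(x'))^2=\Delta^\theta$. It is a multiple of the fractional Brownian field and has a continuous version. For $\theta=1$ it is an ordinary RP.

Let $R=(q-1)/2$, and let $Q(z)$ be the integer nearest to $R(1+\cos z)$. The coordinates of the encoder are independent copies of $Q(G(x)+\xi)$, with $\xi$ uniform on $[0,2\pi]$. In terms of the Fourier coefficients of $Q$, the mean of $Z$ is

$$
\mu(u)=2k\sum_{j\in\mathbb Z}|\widehat Q_j|^2\big(1-\exp(-j^2e^{\theta u}/2)\big).
$$

Every term is non-decreasing in $u$, and $|\widehat Q_1|\ge(R-1)/2\ge R/6$. Hence $\mu'\ge ck\theta R^2e^{\theta u}$ on $[u-1,u+1]$.

Each summand of $Z$ is at most $(R|G(x)-G(x')|+1)^2$. Since $R^2e^{\theta u}\ge R^2e^{-b}\ge c$, its sub-exponential norm is at most $CR^2e^{\theta u}$. By (D.1) and Bernstein's inequality, the failure probability is at most $2\exp(-ck\theta^2\varepsilon^2)$. So $k=\lceil Cm/\theta^2\rceil$ suffices.

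The shorter of Constructions 1 and 2 gives the upper bound in Theorem 1. The shorter of Constructions 2 and 3 gives the upper bound in Theorem 2. $\square$

## E Proof of Proposition 1

We use Alon's theorem [1]. A real $n'\times n'$ matrix with unit diagonal and off-diagonal entries at most $\eta$ in absolute value, where $1/\sqrt{n'}\le\eta<1/4$, has rank at least $c\ln n'/(\eta^2\ln(1/\eta))$.

Let $n'=\lfloor n/M\rfloor\ge\sqrt n\ge M^2$, and let $\Delta_i=e^{-N+3\varepsilon i}\le1$ for $1\le i\le M$. With orthonormal vectors $e_{i,j}$, define group $i$ to consist of

$$
x_{i,j}=\sqrt{1-\Delta_i}\,e_{i,0}+\sqrt{\Delta_i}\,e_{i,j},\qquad1\le j\le n'.
$$

Pairs within group $i$ have $\Delta=\Delta_i$, and all other pairs have $\Delta=1$. Let $\alpha_i$ and $\beta_i$ be the smallest and largest Hamming distances between the codes of distinct points of group $i$. The accuracy and monotonicity of $g$ imply $\beta_i<\alpha_{i+1}$.

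We may assume $k\le M^2\ln n$. Since $\alpha_2\ge1$, the codes of group 2 are distinct. They lie in a Hamming ball of radius $\beta_2$, so

$$
\beta_2\ln(ek/\beta_2)\ge\ln n'\ge k/(2M^2).
$$

This gives $\ln(k/\beta_2)\le C\ln M$. As $\sum_{i\ge3}\ln(\beta_i/\alpha_i)\le\ln(k/\beta_2)$, some $i\ge3$ satisfies

$$
1-\alpha_i/\beta_i\le\ln(\beta_i/\alpha_i)\le\eta:=C(\ln M)/M.
$$

For $M$ large enough, $1/\sqrt{n'}\le\eta<1/4$.

Let $Z_{jj'}$ be the Hamming distances within this group. The matrix $(1-Z_{jj'}/\beta_i)_{j,j'}$ has unit diagonal and off-diagonal entries in $[0,\eta]$. Writing the codes as sign vectors $s_j$, we have $Z_{jj'}=(k-\langle s_j,s_{j'}\rangle)/2$, so its rank is at most $k+1$. Alon's theorem now gives $k\ge cM^2\ln n/\ln^3M$. $\square$
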